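\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Bounding versus Cutting in Latent Space Networks:\\ Parsimony Exponents and Posterior Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partition-based relational models reorder the nodes of a network and describe the reordered matrix by blocks. The Rectangular Bounding Process (RBP) was proposed on the grounds that overlapping boxes do this more economically than cuts. We determine the size of the saving for networks with $p$-dimensional latent positions, latent densities bounded above and below, and a smooth kernel whose mixed Hessian is invertible somewhere. Under the best node ordering, accuracy $\eps$ takes $\eps^{-p}$ boxes, up to logarithms, and order $\eps^{-2p}$ disjoint rectangles. No kernel has a gap larger than quadratic. The saving carries over to inference. On dense networks with $N$ nodes and $p\ge2$, posterior draws from the RBP relational model with an intercept have squared error $N^{-4/(p+2)}$, up to logarithms in both directions. Draws under any prior on rectangular partitions with independent Beta intensities have squared error at least of order $N^{-2/(p+1)}$. The RBP posterior is also minimax, up to logarithms, for every latent dimension and every smoothness up to two, without knowing either.
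\end{abstract}

\section{Introduction}

Stochastic partition processes are standard priors for relational data. Each node receives a row coordinate and a column coordinate in $[0,1]$, and a random system of blocks in the unit square sets the link probabilities. The infinite relational model (IRM)~\cite{irm}, the Mondrian process (MP)~\cite{mp} and the rectangular tiling process (RTP)~\cite{rtp} cut the square into disjoint rectangles. The Rectangular Bounding Process (RBP) of Fan, Li and Sisson~\cite{rbp} places boxes independently and adds their weights where they overlap.

The case for the RBP is that it fits equally well with fewer blocks. This was supported in~\cite{rbp} by experiments. To our knowledge it has not been proved for a natural class of networks, and it has not been shown that fewer blocks lead to faster learning. The difficulty is that the node ordering is itself a parameter. A lower bound for any of these models must hold for every ordering, including orderings tailored to the sampled nodes.

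We answer both questions for latent space networks, in which links depend on unobserved positions in $p$ dimensions. Except in (3), we assume that the latent densities are bounded above and below and that the kernel is smooth, with a mixed Hessian that is invertible at one point.
(1) Accuracy $\eps$ takes $\eps^{-p}$ boxes, up to logarithms, and order $\eps^{-2p}$ rectangles (Theorem~\ref{thm:main}).
(2) The lower bound for boxes persists on a sampled network, even when boxes far outnumber nodes (Proposition~\ref{prop:finite}).
(3) With an intercept added, the RBP posterior adapts to an unknown latent metric space. On H\"older classes of smoothness at most two it is minimax up to logarithms (Theorem~\ref{thm:upper}).
(4) For dense networks and $p\ge2$, its squared error is $N^{-4/(p+2)}$ up to logarithms. No prior on rectangular partitions with independent Beta intensities contracts faster than $N^{-2/(p+1)}$ (Theorem~\ref{thm:lower}).
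For planar latent positions the two rates are $N^{-1}$ and $N^{-2/3}$.

We also treat two more flexible ways of cutting, by non-contiguous tiles and by oblique lines, under further restrictions (Theorem~\ref{thm:flex}). Table~\ref{tab} collects the block counts.

\begin{table}[h]
\centering\small
\caption{Blocks needed for accuracy $\eps$ under the best ordering. Condition (B) is defined in Section~\ref{sec:pars}.}
\label{tab}
\begin{tabular}{llll}
\toprule
Blocks & Models & Number & Holds for\\
\midrule
Overlapping boxes & RBP & $\eps^{-p}$, up to logarithms & (B)\\
Disjoint rectangles & IRM, MP, RTP & order $\eps^{-2p}$ & (B)\\
Disjoint non-contiguous tiles & \cite{mta} & order $\eps^{-(p+1)}$ & (B) and condition \eqref{eq:rot}\\
Disjoint convex cells & \cite{bsp} & at least order $\eps^{-(2p-2)}$ & a clustered dot-product model\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

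\subsection{Stochastic Partition Processes}

Grids~\cite{irm}, $k$d-trees~\cite{mp} and tilings~\cite{rtp} are increasingly general partitions into rectangles. The binary space partitioning-tree process~\cite{bsp} allows oblique cuts. Matrix tile analysis~\cite{mta} uses disjoint products of arbitrary row and column sets. Latent feature models~\cite{lfrm} allow blocks that both overlap and are non-contiguous, at the cost of a membership variable for every node and feature. We make no claim about latent feature models.

\subsection{Latent Space Models and Graphon Estimation}

Latent position models include distance models~\cite{hoff} and dot-product models~\cite{rdpg}. For $\alpha$-H\"older graphons on $[0,1]$, block models attain the minimax squared error $N^{-2\alpha/(\alpha+1)}+N^{-1}\log N$~\cite{glz}. Sparse and Bayesian versions appear in~\cite{ktv,gvz}. Janson and Olhede~\cite{jo} showed that a Lipschitz graphon on $[0,1]^p$ has a $(1/p)$-H\"older representation on $[0,1]$, and that this exponent cannot be improved for a dot-product graphon. Together these results give the rate $N^{-2/(p+1)}$ for $p\ge2$. We show that rectangular partitions cannot improve on this rate, while the RBP does so with the same one-dimensional coordinates.

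For $s$-smooth kernels in dimension $p$, singular value thresholding attains $N^{-2s/(2s+p)}$ in polynomial time~\cite{xu}. For $s\le2$ our rate $N^{-2s/(s+p)}+N^{-1}$ is faster. For sufficiently smooth kernels and $p>2$, thresholding is faster than the RBP.

\subsection{Approximation and Lower Bound Techniques}

Our construction is Smolyak's sparse grid~\cite{smolyak} on a pair of partition trees. The idea of compressing a matrix in this way under a mixed H\"older condition is due to Gavish and Coifman~\cite{gc}. The contraction proof follows the prior mass and sieve method of~\cite{ggv}.

The main new work is in the lower bounds over all orderings. Looking at squares that contain no box corner goes back to Roth~\cite{roth}. We analyse these squares with H\"ormander's oscillatory integral estimate~\cite{hormander}, much as spectral bounds are used on rectangles in communication complexity~\cite{cg}. We pass to sampled networks with a variant of the Kleitman--Winston container algorithm~\cite{kw}.

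\section{The Parsimony of Bounding}\label{sec:pars}

A latent space model consists of probability measures $\mu,\nu$ on compact metric spaces $\cX,\cY$ and a kernel $F:\cX\times\cY\to\mathbb{R}$, which gives the log-odds of a link. We use two conditions.

\begin{itemize}
\item[(A)] \emph{Dimension $p>0$ and smoothness $s\in(0,2]$.} For $0<r\le1$, each of $\cX,\cY$ is covered by at most $Mr^{-p}$ balls of radius $r$. Also $|F|\le M$, and with $a=d(x,x')^{s/2}$ and $b=d(y,y')^{s/2}$,
\begin{gather*}
|F(x,y)-F(x',y)|\le Ma,\qquad |F(x,y)-F(x,y')|\le Mb,\\
|F(x,y)-F(x',y)-F(x,y')+F(x',y')|\le Mab .
\end{gather*}
\item[(B)] \emph{Smooth and nondegenerate.} $\cX=\cY=[0,1]^p$, the densities of $\mu,\nu$ are bounded above and away from zero, $F$ is $C^\infty$, and the $p\times p$ matrix $\partial_x\partial_yF$ is invertible at some point.
\end{itemize}

Every $F$ in the H\"older class $C^s([0,1]^{2p})$, $s\le2$, satisfies (A). Indeed, put $h=|x-x'|$ and $k=|y-y'|$. The mixed difference is at most a constant times $\min(h,k)^s$ if $s\le1$, and a constant times $\min(hk^{s-1},kh^{s-1})$ if $s>1$. Both minima are at most $(hk)^{s/2}$. In particular (B) implies (A) with $s=2$. The kernels $\langle x,y\rangle$, $-|x-y|^2$ and $\exp(-|x-y|^2)$ are all allowed by (B).

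An \emph{arrangement} is a pair of measurable maps $\phi:[0,1]\to\cX$ and $\psi:[0,1]\to\cY$ that carry Lebesgue measure to $\mu$ and $\nu$. It is the population version of a node ordering. It gives the function $G(u,v)=F(\phi(u),\psi(v))$, and an approximation $g$ has loss
\[
\cL(g)=\int_0^1\!\!\int_0^1\min\{1,(g-G)^2\}\,du\,dv .
\]
Boxes and rectangles are both products of two intervals. Let $K_{\rm box}(\eps)$ be the least $K$ such that $\cL(g)\le\eps^2$ for some arrangement and some
\[
g=\beta+\sum_{k=1}^K\omega_k\mathbf{1}_{\Box_k},\qquad \beta,\omega_k\in\mathbb{R}.
\]
Define $K_{\rm rect}$, $K_{\rm tile}$ and $K_{\rm conv}$ in the same way, with $g$ constant on each of the $K$ cells of a partition of $[0,1]^2$. The cells are, respectively, rectangles, products of measurable sets, and convex sets. Our constructions control the supremum norm, so the results of this section also hold for the untruncated squared loss.

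The letters $c,C$ denote positive constants that may change from line to line. They may depend on the latent space model and on fixed hyperparameters, but not on the accuracy, the network size, the sparsity or the ordering.

\subsection{Boxes and Rectangles}

\begin{proposition}\label{prop:cons}
Assume (A) and let $J\ge1$ be an integer. There are an arrangement and a sum $g$ of a constant and at most $CJ2^{pJ}$ weighted boxes such that
\[
\sup|g-G|\le CJ2^{-sJ/2},\qquad 0\le\omega_k\le C,\qquad |\beta|\le C .
\]
The same holds for any finite matrix $(F(x_i,y_j))$, after permuting its rows and its columns. Here $C$ depends only on $M,p,s$.
\end{proposition}

\begin{theorem}\label{thm:main}
Assume (B). For all small $\eps$,
\[
c\,\eps^{-p}\le K_{\rm box}(\eps)\le C\eps^{-p}\log^{p+1}(1/\eps),
\qquad
c\,\eps^{-2p}\le K_{\rm rect}(\eps)\le C\eps^{-2p}.
\]
\end{theorem}

The sides of $K$ boxes generate a grid, so $K_{\rm rect}\le(2K_{\rm box}+1)^2$ for every kernel. Thus every model satisfying (B) shows the largest possible gap, up to logarithms. The upper bound for $K_{\rm rect}$ uses a regular grid. On these models, trees and general tilings therefore save only a constant factor over the IRM.

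\subsection{Non-Contiguous Tiles and Oblique Cuts}

\begin{theorem}\label{thm:flex}
\begin{enumerate}
\item Assume (B), and that at some point
\begin{equation}\label{eq:rot}
\det\begin{pmatrix}\partial_x\partial_yF&\nabla_xF\\ (\nabla_yF)^\top&0\end{pmatrix}\ne0 .
\end{equation}
Then $c\,\eps^{-(p+1)}\le K_{\rm tile}(\eps)\le C\eps^{-(p+1)}$ for small $\eps$.
\item Let $p\ge2$ and $F(x,y)=\langle x,y\rangle$. There are laws $\mu,\nu$, each uniform on a finite union of balls in $[0,1]^p$, such that $K_{\rm conv}(\eps)\ge c\,\eps^{-(2p-2)}$ for small $\eps$.
\end{enumerate}
\end{theorem}

The dot product satisfies \eqref{eq:rot}. By part 1, allowing blocks to overlap saves more than allowing them to be non-contiguous. Proposition~\ref{prop:cons} applies to the model of part 2, so boxes beat oblique cuts on it when $p\ge3$. We do not claim that the exponent $2p-2$ is sharp.

Part 2 does not extend to all models satisfying (B). Let $F(x,y)=f(x-y)$ with $f$ smooth and $\mathbb{Z}^p$-periodic, and let $\mu,\nu$ be uniform. Order the cubes of side $1/n$ lexicographically. Then $\phi(u)$ and $\psi(u)$ are within $C/n$ of $\gamma(u)=(u,nu,\dots,n^{p-1}u)\bmod1$. Hence $G$ is within $C/n$ of $f(\gamma(u-v))$, and $2n^p$ diagonal strips give accuracy $C/n$.

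\subsection{Finite Networks}

Now take $N$ nodes with positions $(x_i,y_i)$ and a sparsity level $\rho=\rho_N\in[1/N,1]$. Define
\[
\theta^*_{ij}=\log\rho+F(x_i,y_j),\qquad
\cL(\theta)=\frac1{N^2}\sum_{i,j}\min\{1,(\theta_{ij}-\theta^*_{ij})^2\}.
\]
We say that the positions are \emph{sampled} if the pairs $(x_i,y_i)$ are i.i.d.\ with marginals $\mu$ and $\nu$. This allows $y_i=x_i$.

A finite network offers more freedom than its population version. With more than $N$ boxes every node can be treated individually, and the ordering can exploit chance patterns in the sample. The next result shows that the exponent is nevertheless unchanged.

\begin{proposition}\label{prop:finite}
Assume (B) with sampled positions, and let $K=K_N$ be deterministic with $1\le K\le N^2/\log^5N$. With probability tending to one, the following holds. Every matrix $\theta$ that, in some row order and some column order, is a constant plus at most $K$ weighted boxes satisfies
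\[
\cL(\theta)\ge c\,K^{-2/p}/\log N .
\]
\end{proposition}

\section{Application to Relational Modeling}

\subsection{The RBP Relational Model}

Given the positions, we observe independent links $R_{ij}\sim{\rm Bernoulli}(\sigma(\theta^*_{ij}))$, $1\le i,j\le N$, where $\sigma$ is the logistic function. The expected degree is of order $N\rho$. For $\rho=1$, the loss $\cL$ is within constant factors of the mean squared error of the link probabilities.

The prior of~\cite{rbp} has fixed hyperparameters $\tau,\lambda>0$. It draws $K_\tau\sim{\rm Poisson}(\tau(1+\lambda)^2)$ independent boxes, each with two independent sides. On $0<a<b<1$ the endpoints of a side $[a,b]$ have density $\lambda^2e^{-\lambda(b-a)}/(1+\lambda)$. The remaining mass is on sides that touch the boundary. Independently, it draws weights $\omega_k\sim{\rm Exp}(1)$ and uniform coordinates $\xi_i,\eta_j$. We set
\[
\theta_{ij}=\beta+\sum_{k=1}^{K_\tau}\omega_k\mathbf{1}\{(\xi_i,\eta_j)\in\Box_k\},\qquad\beta\sim\mathcal{N}(0,1).
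\]
The independent intercept $\beta$ is our only change. Without it, every link probability would be at least $1/2$. We write $\Pi(\cdot\mid R)$ for the posterior.

\subsection{Adaptation to the Latent Space}

\begin{theorem}\label{thm:upper}
Let $1/N\le\rho\le1$ and put
\[
r_N=(N^2\rho)^{-\frac{s}{p+s}}\log^2N+\frac{\log N}{N\rho},\qquad
k_N=(N^2\rho)^{\frac{p}{p+s}}\log N+N .
\]
\begin{enumerate}
\item Under (A), the RBP posterior satisfies $\Pi(\cL(\theta)\le Cr_N,\ K_\tau\le Ck_N\mid R)\to1$ in probability, uniformly over the positions.
\item Let $p$ be an integer and $s\le2$. Every estimator $\hat\theta$ has
\[
\sup\E\,\cL(\hat\theta)\ge c\big[(N^2\rho)^{-\frac{s}{p+s}}+(N\rho)^{-1}\big],
\]
where the supremum is over the positions and over $F$ in the unit ball of $C^s([0,1]^{2p})$.
\end{enumerate}
\end{theorem}

The prior does not involve $p$, $s$, $\rho$ or the latent metric.

\subsection{Comparison with Cutting Priors}

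A \emph{rectangular prior} draws a row order, a column order and a partition of the reordered matrix into rectangles, from an arbitrary law. This law may depend on $N$ and even on the truth. The blocks then receive independent ${\rm Beta}(a_0,b_0)$ link probabilities, with $a_0,b_0>0$ fixed. The Beta--Bernoulli IRM, MP and RTP models are examples. Here too $\theta$ denotes the matrix of log-odds.

\begin{theorem}\label{thm:lower}
Assume (B) with sampled positions and $1/N\le\rho\le1$. The posterior probability of each event below tends to one in probability.
\begin{enumerate}
\item Under any rectangular prior, $\cL(\theta)\ge c\,(N^2\rho)^{-1/(p+1)}$.
\item Under the RBP prior, if $p\ge2$ and $N\rho\ge N^{2/p}$,
\[
\frac{c}{\log^2N}\le\frac{\cL(\theta)}{(N^2\rho)^{-2/(p+2)}}\le C\log^2N,
\qquad
\frac1{\log^{2p}N}\le\frac{K_\tau}{(N^2\rho)^{p/(p+2)}}\le C\log N .
\]
\end{enumerate}
\end{theorem}

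By Theorem~\ref{thm:upper} and part 1, the RBP contracts polynomially faster than every rectangular prior as soon as $N\rho\ge N^{1/p+\kappa}$ for some $\kappa>0$. Under the assumptions of part 2, smoothness beyond two does not improve its exponent. Moreover $\log K_\tau/\log(N^2\rho)\to p/(p+2)$, so the posterior number of boxes identifies the latent dimension.

\section{Conclusion}

On smooth nondegenerate latent space networks, bounding needs about the square root of the number of blocks that rectangular cutting needs, with both optimized over node orderings. When the degrees are large enough, this gives polynomially faster posterior contraction. Our posterior lower bounds concern draws and say nothing about posterior means. We make no claim about the cost of sampling. The exact exponent for oblique cuts, and their posterior rate, remain open.

\appendix

\section{Proof for Proposition~\ref{prop:cons} (Construction)}

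For $0\le j\le J$, choose a $2^{-j}$-net $Z_j$ of $\cX$ with $|Z_j|\le M2^{pj}$. Let $\pi_Jx$ be the point of $Z_J$ nearest to $x$. For $j<J$, let $\pi_jx$ be the point of $Z_j$ nearest to $\pi_{j+1}x$. Break ties by a fixed order. Then
\[
d(\pi_{j-1}x,\pi_jx)\le2^{1-j},\qquad d(x,\pi_jx)\le2^{1-j}.
\]
Sort the points lexicographically by $(\pi_0x,\dots,\pi_Jx)$. Since $\pi_jx$ determines all earlier entries, each level set of each $\pi_j$ is consecutive in this order. For an arrangement, give each level set of $\pi_J$ an interval of length equal to its $\mu$-measure, and map the interval into it with the conditional law. Treat $\cY$ in the same way.

Put $g_0=F(\pi_0x,\pi_Jy)$, and for $1\le j\le J$ put
\[
g_j=F(\pi_jx,\pi_{J-j}y)-F(\pi_{j-1}x,\pi_{J-j}y).
\]
We compare $g=\sum_jg_j$ with
\[
F(x,y)=[F(x,y)-F(\pi_Jx,y)]+F(\pi_0x,y)+\sum_{j=1}^J[F(\pi_jx,y)-F(\pi_{j-1}x,y)].
\]
By (A), the first bracket and $F(\pi_0x,y)-g_0$ are each at most $2M2^{-sJ/2}$ in absolute value. The $j$th summand differs from $g_j$ by a mixed difference, which is at most $M(2^{1-j}2^{1-J+j})^{s/2}\le4M2^{-sJ/2}$. This gives the error bound.

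Each $g_j$ is constant on the cells of a grid with at most $M^22^{pJ}$ rectangles, and $|g_j|\le c_j:=2M2^{-sj/2}$. Use these rectangles as boxes, with the values of $g_j+c_j$ as weights, and take $\beta=-\sum_jc_j$. \qed

\section{Two Lemmas on Arbitrary Orderings}

We write $|U|$ for the measure of $U$. A function of the form $a(u)+b(v)$ is called \emph{additive}.

We use the following theorem of H\"ormander~\cite{hormander}. Let $\chi\in C_c^\infty(\mathbb{R}^q\times\mathbb{R}^q)$, and let $\Phi$ be real and smooth with $\det\partial_x\partial_y\Phi\ne0$ on the support of $\chi$. Then for $t>0$ the operator on $L^2(\mathbb{R}^q)$ with kernel $e^{it\Phi}\chi$ has norm at most $Ct^{-q/2}$.

\begin{lemma}\label{lem:add}
Let $\Phi$ be smooth near $(x_0,y_0)\in\mathbb{R}^q\times\mathbb{R}^q$, with $\partial_x\partial_y\Phi$ invertible there, and let $D\ge1$. For sufficiently small cubes $Q,Q'$ centred at $x_0,y_0$, there is $C_0\ge1$ with the following property. Let $U,V$ be finite measure spaces, and let $\phi:U\to Q$ and $\psi:V\to Q'$ have image measures with densities at most $D$. If $\delta>0$ and $|U||V|\ge C_0\delta^q$, then for all measurable $a,b$,
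\[
\big|\{(u,v):|\Phi(\phi(u),\psi(v))-a(u)-b(v)|\le\delta\}\big|\le\tfrac35|U||V| .
\]
\end{lemma}

\begin{proof}
Take $\chi=1$ on $Q\times Q'$ and $t=1/(4\delta)$. The image of $e^{-ita(u)}du$ under $\phi$ has a density $f$ with $|f|\le D$ and $\int|f|\le|U|$. Hence $\|f\|_2^2\le D|U|$, and the same holds for $V$. H\"ormander's theorem gives
\[
\Big|\iint e^{it[\Phi(\phi(u),\psi(v))-a(u)-b(v)]}\,du\,dv\Big|\le CD\,\delta^{q/2}\sqrt{|U||V|}.
\]
If the conclusion fails, the real part of the integral is at least $(\frac35\cos\frac14-\frac25)|U||V|\ge\frac16|U||V|$. This is impossible when $C_0$ is large.
\end{proof}

Under (B), fix an interior point at which $H=\partial_x\partial_yF$ is invertible, and let $Q,Q'\subset[0,1]^p$ be cubes given by Lemma~\ref{lem:add} for $\Phi=F$. Take them so small that $\|\partial_x\partial_yF-H\|$ is at most half the least singular value of $H$ on $Q\times Q'$. For distinct $x,x'\in Q$, the derivative of $F(x,\cdot)-F(x',\cdot)$ in the direction of $H^\top(x-x')$ is then at least $c|x-x'|$ throughout $Q'$. Integrating along lines in this direction gives
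\begin{equation}\label{eq:slab}
\big|\{y\in Q':|F(x,y)-F(x',y)|\le2\delta\}\big|\le C\delta/|x-x'| .
\end{equation}
The same bound holds with the two variables exchanged.

Call probability measures $\mu'$ on $Q$ and $\nu'$ on $Q'$ \emph{$(\delta,h)$-spread} if, for some $r>0$, the following conditions hold, and also hold with the two variables exchanged:
\begin{enumerate}
\item[(i)] every closed ball of radius $r$ centred in ${\rm supp}\,\mu'$ has $\mu'$-measure at most $h/200$;
\item[(ii)] $\nu'\{y:|F(x,y)-F(x',y)|\le2\delta\}\le1/200$ for all $x,x'\in{\rm supp}\,\mu'$ with $|x-x'|>r$.
\end{enumerate}

\begin{lemma}\label{lem:small}
Let $G$ come from an arrangement of $(\delta,h)$-spread measures. Let $g$ be constant on each cell of a partition into rectangles, and suppose that $Z=\{|g-G|>\delta\}$ has area at most $1/100$. Then the rectangles with both sides shorter than $4h$ have total area at least $3/4$.
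\end{lemma}

\begin{proof}
Consider the intervals $I=[kh,(k+1)h)$ contained in $[0,1]$. Call the segment $I\times\{v\}$ \emph{flat} if it lies in one rectangle. Flat segments cover at least half of every rectangle of width at least $4h$.

The flat segments with more than half their length in $Z$ have total area at most $2/100$. On any other flat segment, the pairs $(u,u')\in I^2$ with $|G(u,v)-G(u',v)|\le2\delta$ have measure at least $h^2/4$. For fixed $I$, the triples $(u,u',v)$ satisfying this inequality have measure at most $h^2/200+h^2/200$. Here we use (i) when $|\phi(u)-\phi(u')|\le r$, and (ii) otherwise. So these other segments occur for a set of $v$ of measure at most $4/100$, and their total area is at most $4/100$.

Thus the rectangles of width at least $4h$ have total area at most $12/100$. The same holds for heights.
\end{proof}

\section{Proof for Theorem~\ref{thm:main} (Boxes and Rectangles)}

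\paragraph{Upper bounds.} For boxes, apply Proposition~\ref{prop:cons} with $s=2$ and $2^J$ of order $\eps^{-1}\log(1/\eps)$. For rectangles, divide each latent cube into cubes of side at most $c\eps$ and list them in any order. As $F$ is Lipschitz, the resulting grid of $C\eps^{-2p}$ rectangles has error at most $\eps$.

\paragraph{Lower bound for boxes.} Let $g$ use at most $K\ge1$ boxes, and put $m=\lceil\sqrt{8K}\rceil$. Split $\phi^{-1}(Q)$ into consecutive pieces $U_1,\dots,U_m$ of equal measure. Split $\psi^{-1}(Q')$ into $V_1,\dots,V_m$ in the same way.

The indicator of an interval is constant on all but two pieces. So the indicator of a box depends on at most one variable on all but four products $U_a\times V_b$. Hence $g$ is additive on at least $m^2-4K\ge m^2/2$ products. Each product has area at least $c/K$. Take $\delta=c'K^{-1/p}\le1$ with $c'$ small. By Lemma~\ref{lem:add}, $|g-G|>\delta$ on at least $2/5$ of each additive product. Therefore $\cL(g)\ge cK^{-2/p}$.

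\paragraph{Lower bound for rectangles.} Delete all $u\notin\phi^{-1}(Q)$ and $v\notin\psi^{-1}(Q')$, close the gaps and rescale. This monotone change of variables maps rectangles to rectangles, up to null sets. It gives an arrangement of the conditional laws $\mu(\cdot\mid Q)$ and $\nu(\cdot\mid Q')$.

Take $r$ to be a large constant multiple of $\delta$. By \eqref{eq:slab} and the density bounds, these laws are $(\delta,h)$-spread with $h=C\delta^p$. Suppose that $\cL(g)\le\eps^2$, and let $\delta\le1$ be a large constant multiple of $\eps$. Markov's inequality gives $|Z|\le1/100$. By Lemma~\ref{lem:small}, $16h^2K\ge3/4$, so $K\ge c\eps^{-2p}$. \qed

\section{Proof for Theorem~\ref{thm:flex} (Tiles and Oblique Cuts)}

\paragraph{Part 1, upper bound.} Divide both latent cubes into cubes of side about $\sqrt\eps$. There are at most $C\eps^{-p}$ pairs of cubes. On the pair with centres $x_0,y_0$,
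\[
F(x,y)=F(x,y_0)+F(x_0,y)-F(x_0,y_0)+O(\eps).
\]
Each of the first two terms varies by $O(\sqrt\eps)$. Split each of the two cubes into $O(\eps^{-1/2})$ sets on which its term varies by at most $\eps$. The products of these sets, pulled back by any arrangement, form $O(\eps^{-p-1})$ tiles with error $O(\eps)$.

\paragraph{Part 1, lower bound.} Define $\Phi((x,w),(y,z))=(w+z)F(x,y)$ for real $w,z$. At $w=z=1/2$ its mixed Hessian is the matrix in \eqref{eq:rot}. So Lemma~\ref{lem:add} applies with $q=p+1$, on cubes $Q_1\times S$ and $Q_2\times S$ with $S\subset[0,1]$.

Restrict the tiles to $\phi^{-1}(Q_1)\times\psi^{-1}(Q_2)$. Let $A\times B$ be a restricted tile with value $t$. Wherever $|G-t|\le\delta$, we have $|\Phi-tw-tz|\le2\delta$. Apply the lemma with $U=A\times S$ and $V=B\times S$. It shows that if $|A||B|\ge C\delta^{p+1}$, then $|g-G|>\delta$ on at least $2/5$ of the tile.

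If $\cL(g)\le\eps^2$ and $\delta\le1$, these large tiles have total area at most $5\eps^2/(2\delta^2)$. Let $\delta$ be a large constant multiple of $\eps$. The other restricted tiles then have total area at least $c$, so there are at least $c\eps^{-(p+1)}$ of them.

\paragraph{Part 2, the model.} Choose two families of $12p$ points in $(0,1)^p$. Require that any $p$ points of one family are linearly independent, and that all inner products between the families are distinct. Surround the points by disjoint closed balls $A_a$ and $B_b$, $1\le a,b\le12p$, of a common small radius. Let $\mu,\nu$ be uniform on their unions. By compactness, a small enough radius ensures two properties.
\begin{itemize}
\item The ranges $T_{ab}$ of $F$ on $A_a\times B_b$ are disjoint compact intervals.
\item There is $\gamma>0$ such that, for every unit vector $e$, at most $p-1$ balls of each family meet $\{x:|\langle x,e\rangle|\le\gamma\}$.
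\end{itemize}
Choose bounded Lipschitz functions $f_a$ with $f_a(t)=t+(p+1)b$ on $T_{ab}$, and $f_a=0$ on $T_{a'b}$ for $a'\ne a$.

\paragraph{Part 2, convex partitions away from their vertices.} Up to null sets, a partition into $K$ convex sets is a polygonal subdivision. All its vertices except the four corners have degree at least three, so Euler's formula gives $O(K)$ vertices. Divide $[0,1]^2$ into squares of side $h$. Call a square $S$ \emph{clean} if the concentric square $W$ of side $5h$ lies in $(0,1)^2$ and contains no vertex. All but $C(K+1/h)$ squares are clean.

For a clean square, rescale so that $S=[-1,1]^2$ and $W=[-5,5]^2$. Consider the polygons $P\cap W$, where $P$ is a cell that meets $S$ in positive area. All their vertices lie on $\partial W$. Such a polygon of height less than $1$ lies in $|v|<2$, so it joins the left and right sides of $W$. One of width less than $1$ lies in $|u|<2$ and joins the top and bottom. Two such polygons would have intersecting interiors. Hence either all heights are at least $1$, or all widths are. In the first case call $S$ \emph{tall}.

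The area of a convex set is at least half its height times its longest horizontal chord. So in a tall square, the longest horizontal chords of these polygons have total length at most $200$. The length of the horizontal section of $P\cap S$ is a unimodal function of $v$, so its total variation is at most twice its maximum. Returning to the original scale, for a tall square $I\times I'$ and any bounded $f$,
\begin{equation}\label{eq:tv}
v\mapsto\frac1h\int_If(g(u,v))\,du\quad\text{has essential total variation at most }200\sup|f|\text{ on }I' .
\end{equation}

\paragraph{Part 2, conclusion.} Suppose that $\cL(g)\le\eps^2$. Let $\Lambda$ be a large constant and $n=\lceil1/\eps\rceil$. Choose $h$ of order $\Lambda^p\eps^{p-1}$, with $1/h$ an integer, so that every ball of radius $\Lambda\eps$ has $\mu$- and $\nu$-measure at most $h/(12n)$. Since $p\ge2$, $h\to0$ as $\eps\to0$. Assume that $K\le ch^{-2}$ with $c$ small. Then at least $2/3$ of the squares are clean. The requirements on the balls are symmetric in rows and columns, so we may assume that at least $1/3$ of the squares are tall.

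Draw $(u,v)$ uniformly, and draw $v'$ uniformly from the grid interval of length $h/n$ containing $v$. Let $I$ be the grid interval of length $h$ containing $u$. Define labels by $\phi(u)\in A_{a(u)}$ and $\psi(v)\in B_{b(v)}$. Let $\bar x(u)\in A_{a(u)}$ be the mean of $\phi$ over the points of $I$ with label $a(u)$, and put
\[
\Delta=\big|\langle\bar x(u),\psi(v)-\psi(v')\rangle+(p+1)(b(v)-b(v'))\big| .
\]
By the definition of $f_a$ and the linearity of $F$ in $x$,
\[
\E[\Delta\mid I,v,v']=\sum_a\Big|\frac1h\int_I\big[f_a(G(w,v))-f_a(G(w,v'))\big]\,dw\Big| .
\]
We have $|f_a(G)-f_a(g)|\le C\min\{1,|G-g|\}$. So replacing $G$ by $g$ changes the right side by at most $C\eps$ in mean absolute value. After the replacement, its mean over each tall square is at most $C/n$, by \eqref{eq:tv}. Hence $\E[\Delta\mathbf{1}_{\rm tall}]\le C\eps$, with $C$ independent of $\Lambda$.

On the other hand, $|\psi(v)-\psi(v')|>\Lambda\eps$ with probability at least $11/12$. The label $a(u)$ is uniform and independent of $(v,v')$, and $\Delta\ge1$ whenever $b(v)\ne b(v')$. By the second property of the balls, $\Delta\ge\min\{1,\gamma\Lambda\eps\}$ with probability at least $5/6$. For small $\eps$ this gives $\E[\Delta\mathbf{1}_{\rm tall}]\ge\gamma\Lambda\eps/6$, a contradiction when $\Lambda$ is large. Therefore $K>ch^{-2}\ge c'\eps^{-(2p-2)}$. \qed

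\section{Proof for Proposition~\ref{prop:finite} (Finite Networks)}

We use the following Chernoff bound for a binomial variable $Z$:
\begin{equation}\label{eq:bin}
\Pr(Z\ge6\,\E Z+t)\le2^{-t}\qquad(t>0).
\end{equation}

\begin{lemma}\label{lem:cont}
Assume (B) with sampled positions. Let $\delta=\delta_N\in[N^{-2},1]$ be deterministic and put $T=\lceil10p\log N\rceil$. With probability tending to one, the following holds. Let $A$ be a set of $m$ rows with positions in $Q$, and $B$ a set of $m$ columns with positions in $Q'$. Suppose that, for some numbers $a_i,b_j$,
\[
|F(x_i,y_j)-a_i-b_j|\le\delta
\]
for all but a fraction $1/(16T)$ of the entries of $A\times B$. Then $m\le C(N\delta^{p/2}+\log^2N)$.
\end{lemma}

\begin{proof}
We enclose half the rows or half the columns in a set of small volume that is determined by few nodes.

By averaging, there is $(i_0,j_0)\in A\times B$ such that, for all but a fraction $1/(4T)$ of the pairs $(i,j)$, none of $(i,j)$, $(i,j_0)$, $(i_0,j)$, $(i_0,j_0)$ is exceptional. For these pairs, $(x_i,y_j)$ lies in
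\[
\Gamma=\{(x,y)\in Q\times Q':|F(x,y)-F(x,y_{j_0})-F(x_{i_0},y)+F(x_{i_0},y_{j_0})|\le4\delta\}.
\]
Write $\Gamma_x=\{y:(x,y)\in\Gamma\}$. Let $A'$ consist of the rows $i\in A$ for which $y_j\notin\Gamma_{x_i}$ for at most $m/(2T)$ columns $j\in B$. By Markov's inequality, $A'$ has at least $m/2$ rows.

Start with $(U,V)=(Q,Q')$. While $|U||V|\ge C_0(4\delta)^p$, take the following step.
\begin{itemize}
\item If some $i\in A'$ has $|\Gamma_{x_i}\cap V|\le\frac45|V|$, replace $V$ by $\Gamma_{x_i}\cap V$ and record $i$.
\item Otherwise, replace $U$ by $\{x\in U:|\Gamma_x\cap V|>\frac45|V|\}$ and record the symbol $*$.
\end{itemize}
By Lemma~\ref{lem:add}, $\Gamma$ occupies at most $3/5$ of $U\times V$. So a step of the second kind multiplies $|U|$ by at most $3/4$. Every step therefore multiplies $|U||V|$ by at most $4/5$. Since $(4/5)^T\le N^{-2p}\le\delta^p$, the process stops within $T$ steps.

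At the end, $U$ contains $x_i$ for every $i\in A'$. Each step removes at most $m/(2T)$ columns, so $V$ contains $y_j$ for at least $m/2$ columns. One of $U,V$ has volume at most $C\delta^{p/2}$.

The final pair $(U,V)$ is determined by the record, including $i_0$ and $j_0$, and by the positions of the at most $T+2$ nodes named in it. There are at most $(N+2)^{T+2}$ records. Fix a record and condition on the nodes it names. The other nodes remain i.i.d., and their marginal densities are bounded. Apply \eqref{eq:bin} with $t=C\log^2N$ and take a union bound over records. With probability tending to one, every such $U$ contains at most $C(N|U|+\log^2N)$ row positions, and the analogous bound holds for every $V$. The lemma follows.
\end{proof}

To prove the proposition, retain only the rows with $x_i\in Q$ and the columns with $y_j\in Q'$. With probability tending to one, there are at least $cN$ of each. Given any ordering, split them into consecutive groups of size $m=\lfloor c_1N/\sqrt K\rfloor$, discarding the remainders. For small $c_1$ this gives at least $8K$ squares, which together contain at least $cN^2$ entries. As in the proof of Theorem~\ref{thm:main}, $\theta-\log\rho$ is additive on at least half of the squares.

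Take $\delta=c_2K^{-1/p}$ with $c_2$ small. Since $K\le N^2/\log^5N$, for large $N$ we have $\delta\ge N^{-2}$ and $m>C(N\delta^{p/2}+\log^2N)$. By Lemma~\ref{lem:cont}, more than a fraction $1/(16T)$ of each additive square has error above $\delta$. Hence $\cL(\theta)\ge c\delta^2/\log N$. \qed

\section{Proof for Theorem~\ref{thm:upper} (Adaptation)}

Put $\Lambda=N^2\rho\,r_N=k_N\log N$. The log-likelihood ratio is
\[
\ell(\theta)=\sum_{i,j}\Big[R_{ij}(\theta_{ij}-\theta^*_{ij})-\log\frac{1+e^{\theta_{ij}}}{1+e^{\theta^*_{ij}}}\Big].
\]
It is $1$-Lipschitz in each entry. So it varies by at most $1$ on any set of supremum diameter $N^{-2}$. Throughout, $N$ is large.

\paragraph{The denominator.} Apply Proposition~\ref{prop:cons} with $2^J$ of order $(N^2\rho)^{1/(p+s)}$, and add $\log\rho$ to the intercept. We obtain a matrix $\theta^\circ$ with $K\le Ck_N\le N^2$ boxes and $\|\theta^\circ-\theta^*\|_\infty^2\le\min\{1,Cr_N\}$. Within distance $1$ of $\theta^*_{ij}$ we have $\sigma'\le C\rho$. Hence $-\E\,\ell(\theta^\circ)$ and ${\rm Var}\,\ell(\theta^\circ)$ are at most $C\Lambda$. By Chebyshev's inequality, $\ell(\theta^\circ)\ge-C\Lambda$ with probability tending to one.

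Divide $[0,1]$ into $N$ equal slots, and consider the following event under the prior.
\begin{itemize}
\item There are exactly $K$ boxes.
\item The row of rank $i$ in the ordering of $\theta^\circ$ has its coordinate in the middle half of slot $i$, and likewise for columns.
\item If a side of the $k$th box of $\theta^\circ$ covers ranks $i_1,\dots,i_2$, then that side of $\Box_k$ starts in the first quarter of slot $i_1$ and ends in the last quarter of slot $i_2$.
\item The weights and the intercept exceed those of $\theta^\circ$ by between $0$ and $N^{-5}$.
\end{itemize}
The first requirement has probability at least $e^{-C(K+1)\log N}$. Each coordinate, side and weight contributes a factor of at least $N^{-C}$. The intercept contributes at least $e^{-C\log^2N}$. So the event has prior probability at least $e^{-C\Lambda}$, and on it $\|\theta-\theta^\circ\|_\infty\le N^{-2}$. Hence, with probability tending to one,
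\begin{equation}\label{eq:den}
\int e^{\ell}\,d\Pi\ge e^{-C_1\Lambda}.
\end{equation}

\paragraph{The sieve.} Let $\mathcal{S}$ be the event that $K_\tau\le C_2k_N$ and that $|\beta|$ and all weights are at most $N^3$. We have $k_N\ge N$ and $\Lambda=o(N^3)$. So the Poisson, exponential and Gaussian tails give $\Pi(\mathcal{S}^c)\le e^{-(C_1+1)\Lambda}$ for large $C_2$. Since $\E\int_{\mathcal{S}^c}e^\ell\,d\Pi=\Pi(\mathcal{S}^c)$, Markov's inequality and \eqref{eq:den} show that $\Pi(\mathcal{S}^c\mid R)\to0$ in probability.

A matrix in $\mathcal{S}$ is specified by two permutations, at most $C_2k_N$ pairs of index intervals, the weights and the intercept. Round the weights and the intercept to multiples of $N^{-5}$. This divides $\mathcal{S}$ into at most $(N!)^2N^{Ck_N}\le e^{C_3\Lambda}$ classes, each of supremum diameter at most $N^{-2}$.

\paragraph{The numerator.} The function $\sqrt\sigma$ is increasing, and its derivative is at least $c\sqrt\rho$ within distance $1$ of $\theta^*_{ij}$. The Hellinger affinity therefore satisfies
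\[
\E\,e^{\ell(\theta)/2}\le\exp\Big(-\frac12\sum_{i,j}\Big(\sqrt{\sigma(\theta_{ij})}-\sqrt{\sigma(\theta^*_{ij})}\Big)^2\Big)\le e^{-c_3N^2\rho\,\cL(\theta)} .
\]
From each class that contains a matrix with $\cL>C_4r_N$, pick one such matrix. It has $\ell\ge-c_3C_4\Lambda$ with probability at most $e^{-c_3C_4\Lambda/2}$. For large $C_4$, a union bound shows that, with probability tending to one, $\ell\le1-c_3C_4\Lambda$ throughout $\mathcal{S}\cap\{\cL>C_4r_N\}$. Together with \eqref{eq:den}, this proves part 1.

\paragraph{Part 2.} We apply Assouad's lemma~\cite{tsybakov} to two families indexed by binary strings. In each family, different bits control disjoint sets of entries, and these sets cover the matrix. Flipping a bit changes its entries by a common amount $\Delta\le1$ and has bounded Kullback--Leibler divergence. The lemma then gives a risk of at least $c\Delta^2$.

For the first family, let $m=\lfloor(N^2\rho)^{1/(2p+2s)}\rfloor$, so that $m^p\le N$. Spread the rows as evenly as possible over the centres of the $m^p$ cubes of side $1/m$, and do the same for the columns. Let $F$ be a sum of disjointly supported smooth bumps, one for each pair of cubes, with central values $\pm cm^{-s}$. For small $c$ it lies in the unit ball of $C^s$. A flip has divergence at most $C(N/m^p)^2\rho\,m^{-2s}\le C$. This gives the first term.

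For the second family, let $F$ be a small multiple of the first coordinate of $x$. Let that coordinate of each $x_i$ be $0$ or $(N\rho)^{-1/2}$. A flip changes one row and has bounded divergence. This gives the second term. \qed

\section{Proof for Theorem~\ref{thm:lower} (Comparison of Posteriors)}

\paragraph{Part 1.} Put $\delta=(N^2\rho)^{-1/(2p+2)}$. Then $\delta\to0$ and $N\delta^p\ge N^{1/(p+1)}$. Call the entry $(i,j)$ \emph{retained} if $x_i\in Q$ and $y_j\in Q'$. The following three statements hold with probability tending to one.
\begin{itemize}
\item There are at least $cN$ retained rows and $cN$ retained columns.
\item The network has at most $CN^2\rho=C\delta^{-2p-2}$ links.
\item The empirical laws of the retained positions are $(\delta,h)$-spread with $h=C\delta^p$.
\end{itemize}
To check the last statement, take $r$ to be a large constant multiple of $\delta$. Condition on the one or two nodes that define the set in (i) or (ii). Then use \eqref{eq:slab}, \eqref{eq:bin} with $t=C\log N$, and a union bound over these nodes.

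Fix positions and data with these three properties. We bound the posterior probability of a small loss conditionally on the orderings and the partition, uniformly in both. Let $m_k$ be the number of retained entries of block $k$, and $e_k$ the number of links in the whole block. Call the block \emph{small} if $m_k\le16h^2N^2$.

Suppose first that small blocks hold less than $3/4$ of the retained entries. Apply Lemma~\ref{lem:small} to the retained submatrix, viewed as a step function. Whatever the block values are, more than $1/100$ of the retained entries have error above $\delta$. Thus $\cL(\theta)\ge c\delta^2$.

Suppose instead that they hold at least $3/4$. For a constant $\Lambda$, at most $C\delta^{-2p}/\Lambda$ blocks have $e_k>\Lambda\delta^{-2}$. The small ones among them hold at most $CN^2/\Lambda$ retained entries. Let $\mathcal{K}$ be the set of small blocks with $m_k>0$ and $e_k\le\Lambda\delta^{-2}$. For large $\Lambda$, we have $\sum_{k\in\mathcal{K}}m_k\ge cN^2$.

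Given the partition, the block log-odds $\vartheta_k$ are independent under the posterior. Each is the logit of a ${\rm Beta}(a,b)$ variable with $a=a_0+e_k$. Its density is proportional to $e^{at}(1+e^t)^{-a-b}$, which is log-concave. It is also the difference of the logarithms of independent Gamma variables with shapes $a$ and $b$. So its variance is at least $\sum_{l\ge0}(a+l)^{-2}\ge1/a$. A log-concave density on $\mathbb{R}$ is bounded by the reciprocal of its standard deviation~\cite{lv}. For $k\in\mathcal{K}$, the density of $\vartheta_k$ is therefore at most $C/\delta$.

Let $t_k$ be a median of $\theta^*$ over the retained entries of block $k$. For small $c_4$, the independent indicators $Z_k=\mathbf{1}\{|\vartheta_k-t_k|\ge c_4\delta\}$, $k\in\mathcal{K}$, have means at least $1/2$. When $Z_k=1$, at least $m_k/2$ entries have error at least $c_4\delta$. Hence
\[
\cL(\theta)\ge\frac{c_4^2\delta^2}{2N^2}\sum_{k\in\mathcal{K}}m_kZ_k .
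\]
The sum has mean at least $cN^2$ and variance at most $\sum_{k\in\mathcal{K}}m_k^2\le16h^2N^4$. By Chebyshev's inequality, $\cL(\theta)\ge c\delta^2$ with conditional probability at least $1-Ch^2$. Averaging over the posterior law of the orderings and the partition proves part 1.

\paragraph{Part 2.} Put $m=(N^2\rho)^{p/(p+2)}$. The assumption $N\rho\ge N^{2/p}$ says that $m\ge N$. Theorem~\ref{thm:upper} with $s=2$ gives
\[
\cL(\theta)\le Cm^{-2/p}\log^2N,\qquad K_\tau\le Cm\log N .
\]
Proposition~\ref{prop:finite} with $K=Cm\log N$ then gives
\[
\cL(\theta)\ge c\,m^{-2/p}(\log N)^{-1-2/p}\ge c\,m^{-2/p}/\log^2N .
\]
Finally, apply Proposition~\ref{prop:finite} with $K=m/\log^{2p}N$. If $K_\tau\le K$, then $\cL(\theta)\ge c\,m^{-2/p}\log^3N$, which contradicts the upper bound for large $N$. \qed

\end{document}
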